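# The Sharp Bandwidth Exponent of Single-Snapshot ESPRIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic guarantees for single-snapshot ESPRIT measure the noise by the spectral norm of its Hankel matrix. The best of them, due to Huang and Liu, bounds the frequency error by $\mathcal O(\varepsilon)$, where $\varepsilon$ is this norm relative to the strength of the signal. We determine how the error at a given $\varepsilon$ depends on the bandwidth $\Omega$. If the noise norm is at most $\tau<1$ times the $n$-th singular value of the data matrix, then the error is
$$
\mathcal O(\varepsilon\,\Omega^{-\gamma})\qquad\text{for every}\quad \gamma<\frac2\pi\arccos\tau ,
$$
with no assumption on the separation of the $n$ frequencies. The exponent is exact, both for one frequency and for a clump in the super-resolution regime. The optimal error is $\mathcal O(\varepsilon\,\Omega^{-1})$, so in this noise model ESPRIT misses the optimal rate by a power of $\Omega$ at arbitrarily small fixed noise levels.

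## 1. Introduction

Let $\omega_1,\dots,\omega_n\in\mathbb T=\mathbb R/\mathbb Z$ be distinct frequencies with nonzero amplitudes $a_j\in\mathbb C$. We wish to recover them from
$$
y_k=\sum_{j=1}^n a_je^{-2\pi ik\omega_j}+\eta_k,\qquad k=0,\dots,\Omega=2M .
$$
Accuracy is measured by the matching distance $\operatorname{md}(\boldsymbol\omega,\widehat{\boldsymbol\omega})=\min_\pi\max_j|\omega_j-\widehat\omega_{\pi(j)}|_{\mathbb T}$. We write $\Delta$ for the minimum separation, $\mathrm{SRF}=(\Omega\Delta)^{-1}$ for the super-resolution factor, and $a_{\min}=\min_j|a_j|$. When the frequencies form separated clumps, $n^\star$ is the size of the largest clump.

ESPRIT [3] was analyzed deterministically for separated frequencies by Aubel and Bölcskei [4] and by Fannjiang [5]. Li, Liao and Fannjiang [2] treated clumps. Huang and Liu [1] recently obtained the amplification factor $\mathrm{SRF}^{2n^\star-2}$ under a weaker noise condition than was known before. In [1, 2] the noise enters only through the spectral norm of its Hankel matrix.

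The dependence on $\Omega$ has been studied in other noise models. For entrywise bounded noise, the information-theoretic rates [6, 7] contain a factor $\Omega^{-1}$, and Gradient-MUSIC attains this rate for separated frequencies [8]. For random noise and separated frequencies, Ding et al. [9] proved that ESPRIT has error $\widetilde{\mathcal O}(\Omega^{-3/2})$. These results leave open a question about the setting of [1]: *if only the Hankel norm of the noise is controlled, how fast does the error of ESPRIT decay with the bandwidth?*

### 1.1 Review of ESPRIT and our contribution

Put $N=M+1$, $z_j=e^{-2\pi i\omega_j}$, $\Lambda=\operatorname{diag}(z_j)$, $\phi_j=(z_j^k)_{k=0}^M$ and $\Phi=[\phi_1,\dots,\phi_n]$. With $\mathcal H(y)=(y_{p+q})_{0\le p,q\le M}$, the data matrix is
$$
\widehat H=\mathcal H(y)=H+E,\qquad H=\sum_j a_j\phi_j\phi_j^T,\qquad E=\mathcal H(\eta).
$$
Let $\widehat U$ hold its $n$ leading left singular vectors. The subscripts $\uparrow$ and $\downarrow$ denote deletion of the last and the first row. ESPRIT computes the eigenvalues $\widehat z_j$ of $\widehat\Psi=\widehat U_\uparrow^\dagger\widehat U_\downarrow$ and returns $\widehat\omega_j=-\arg(\widehat z_j)/2\pi$.

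Huang and Liu observed that if $\widehat UR=\Phi+F$ with $R$ invertible, and $\widehat U_\uparrow$ has full column rank, then
$$
R^{-1}\widehat\Psi R=\Lambda+G,\qquad G=(\Phi+F)_\uparrow^\dagger(F_\downarrow-F_\uparrow\Lambda).\tag{1.1}
$$
Write $\|\cdot\|$ for the Euclidean and spectral norms, and define the relative noise level
$$
\varepsilon=\frac{\|E\|}{a_{\min}\sigma_\Phi^2},\qquad \sigma_\Phi=\sigma_{\min}(\Phi).
$$
Under the clump and noise hypotheses of [1, Theorem 2.1], Lemma 2.1 of that paper gives
$$
\varepsilon\le\tfrac15,\qquad \varepsilon\le C_n\,\Omega^{-1}\mathrm{SRF}^{2n^\star-2}\,\|E\|/a_{\min},\tag{1.2}
$$
and their proof shows that $\operatorname{md}\le C_n\varepsilon$.

We show that this bound gains a power of $\Omega$, and that the power depends continuously on the noise level. Let
$$
\gamma_\star(\tau)=\frac2\pi\arccos\tau ,
$$
where $\tau<1$ bounds the ratio $\|E\|/\sigma_n(\widehat H)$. All bounds in the following table hold under a noise condition of the form $\|E\|/a_{\min}\lesssim\Omega\,\mathrm{SRF}^{-(2n^\star-2)}$.

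| Result | Estimator | Error bound, in units of $\lVert E\rVert/a_{\min}$ |
|---|---|---|
| [2, Theorem 3(a)] | ESPRIT | $\Omega^{-1}\,\mathrm{SRF}^{3n^\star-3}$ |
| [1, Theorem 2.1] | ESPRIT | $\Omega^{-1}\,\mathrm{SRF}^{2n^\star-2}$ |
| Theorem 2.1 | ESPRIT | $\Omega^{-1-\gamma}\,\mathrm{SRF}^{2n^\star-2}$ for all $\gamma<\gamma_\star(\tau)$ |
| Proposition 3.5 | any fit within the noise bound | $\Omega^{-2}\,\mathrm{SRF}^{2n^\star-2}$ |

Theorems 3.1 and 3.2 show that the third row fails for every $\gamma>\gamma_\star(\tau)$. Thus ESPRIT has the right power of the SRF, as shown in [1], but not the optimal power of $\Omega$.

The exponent comes from the Hilbert matrix. The operator with kernel $\tau/(\pi(x+y))$ on the half-line has norm $\tau$, yet it fixes the function $x^{-\beta}$ when $\sin\pi\beta=\tau$. Noise of this shape creates a singularity at the edge of a singular vector, and the one-step shift in ESPRIT is sensitive to it. Our main lemma says that no finite Hankel matrix of the same norm creates a worse singularity.

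Several ingredients have classical antecedents. The eigenvectors of the Hilbert matrix were studied by Rosenblum [10]. The sector argument in Lemma 2.3 is in the spirit of Helson and Szegő [11], and the symbols $h/\bar h$ in Lemma 3.4 come from Adamyan–Arov–Krein theory [12]. Denisov [13] found a related power growth for polynomials orthogonal with respect to weights close to a constant. The averaging argument in Lemma 2.4(i) is familiar from sparse Fourier interpolation [14].

## 2. Stability of single-snapshot ESPRIT

**Theorem 2.1.** *Let $0<\tau<1$, $0<\gamma<\gamma_\star(\tau)$ and $\varepsilon_0>0$. There are constants $C$ and $M_0$, depending only on $n,\tau,\gamma,\varepsilon_0$, with the following property. If $M\ge M_0$, $\varepsilon\le\varepsilon_0$ and*
$$
\|E\|\le\tau\,\sigma_n(\widehat H),\tag{2.1}
$$
*then $\widehat U_\uparrow$ has full column rank, all $\widehat z_j$ are nonzero, and*
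$$
\operatorname{md}(\boldsymbol\omega,\widehat{\boldsymbol\omega})\le C\,\varepsilon\,M^{-\gamma}.
$$

We have $\sigma_n(H)\ge a_{\min}\sigma_\Phi^2$. By Weyl's inequality, $\varepsilon\le u<1/2$ therefore implies (2.1) with $\tau=u/(1-u)$. For $u=1/5$ this gives $\gamma_\star(1/4)=0.839\ldots$, so (1.2) yields the following bound. For $M<M_0$ it follows from [1] after enlarging the constant.

**Corollary 2.2.** *Under the hypotheses of [1, Theorem 2.1],*
$$
\operatorname{md}(\boldsymbol\omega,\widehat{\boldsymbol\omega})\le C_n\,\Omega^{-1.83}\,\mathrm{SRF}^{2n^\star-2}\,\|\mathcal H(\eta)\|/a_{\min}.
$$

### 2.1 Proof of Theorem 2.1

Put $\alpha=\gamma/2\in(0,\tfrac12)$ and $c_\alpha=\cos\pi\alpha$, so that $c_\alpha>\tau$. Inner products are linear in the first argument. For $v\in\mathbb C^N$ and $|w|=|z|=1$, define
$$
\widetilde v(w)=\sum_{k=0}^Mv_k\bar w^k,\qquad
\|v\|_z^2=\int(1+N|w-z|)^{2\alpha}|\widetilde v(w)|^2\,dw ,
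$$
where $dw$ is normalized arc length. This norm measures how well $v$ is concentrated at the node $z$.

Each of the numbers $1+N|w-z|$, $1+N|w-z'|$ and $1+N|z-z'|$ is at most the product of the other two. Hence
$$
|\langle v,e\rangle|\,\|e\|_z\le\|e\|_{z'}^2\,\|v\|_z .\tag{2.2}
$$
Up to unimodular factors, $v_0$ and $v_M$ are the extreme coefficients of $(w-z)\widetilde v$. Since $2\alpha<1$, it follows that
$$
|v_0|^2+|v_M|^2\le2\int|w-z|\,|\widetilde v|^2\,dw\le4N^{-2\alpha}\|v\|_z^2 .\tag{2.3}
$$

For a Hankel matrix $E$, let $\mathsf E$ be the real-linear map $v\mapsto E\bar v$. Define $\mathsf H$ and $\widehat{\mathsf H}$ in the same way. The map $\mathsf E$ is symmetric for the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, and $\mathsf E^2=EE^*$. Its eigenvalues are the singular values of $E$, taken with both signs.

The first lemma is the source of the exponent.

**Lemma 2.3.** *Let $0<\alpha<1/2$ and $0<\tau_1<\cos\pi\alpha$. For every $N\times N$ Hankel matrix $E$, every $z$ and every $v$:*

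*(i) $\|\mathsf Ev\|_z\le C\|E\|\,\|v\|_z$.*

*(ii) If $s$ is real and $\|E\|\le\tau_1|s|$, then $|s|\,\|v\|_z\le C\|(s-\mathsf E)v\|_z$.*

*The constant depends only on $\alpha$ and $\tau_1$.*

*Proof.* Replacing $v_k$ by $\bar z^kv_k$ and $\eta_k$ by $\bar z^k\eta_k$, we may take $z=1$.

*Passage to an interval.* Identify $v$ with the step function equal to $\sqrt Nv_k$ on $[k/N,(k+1)/N)$ and zero outside $[0,1)$. Its Fourier transform has modulus
$$
N^{-1/2}\,|\widetilde v(e^{i\xi/N})|\,\left|\frac{\sin(\xi/2N)}{\xi/2N}\right| .
$$
Summing over periods and using $2\alpha<1$ shows that $\|v\|_z$ is equivalent to the Sobolev norm $\|v\|_{H^\alpha(\mathbb R)}$, uniformly in $N$.

For $f,g$ supported in $[0,1]$ and $0<x<1$, put
$$
(\Gamma f)(x)=\sum_k\eta_kf\Big(\frac{k+1}N-x\Big),\qquad
B(f,g)=\int_0^1(\Gamma f)g=\sum_k\eta_k\,(f*g)\Big(\frac{k+1}N\Big).
$$
For each $t\in(0,1)$, the values of $\Gamma f$ at the points $(p+t)/N$ are obtained by applying $E$ to the values of $f$ at the points $(q+1-t)/N$. So $\Gamma$ agrees with $E$ on step functions and has norm $\|E\|$ on $L^2(0,1)$. Note that $B(f,g)$ depends only on $f*g$.

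*Proof of (i).* Let $y=\Gamma\bar v$ and $d_h=v(\cdot-h)-v$, where $0<h<1$. For $0<x<1-h$,
$$
y(x+h)-y(x)=\Gamma\big(\bar d_h\mathbf 1_{[0,1]}\big)(x)+\Gamma\big(\bar v\,\mathbf 1_{(1-h,1]}\big)(x+h).
$$
Hence $\|y(\cdot+h)-y\|_{L^2(0,1-h)}\le2\|E\|\,\|d_h\|_{L^2(\mathbb R)}$. Squaring and integrating against $h^{-1-2\alpha}dh$ bounds the $H^\alpha(0,1)$ norm of $y$ by $C\|E\|\,\|v\|_{H^\alpha}$. For $\alpha<1/2$, extension by zero is bounded from $H^\alpha(0,1)$ to $H^\alpha(\mathbb R)$ [15, Chapter 1, Theorem 11.4]. This proves (i).

*Proof of (ii).* We may take $s=1$. We test the equation against a fractional derivative of $v$ that points into the interval at both ends.

Let $\rho$ be a smooth real cutoff, equal to one near $0$ and supported in $[-\frac16,\frac16]$. Let $A$ be convolution with the derivative of $\rho(x)x_+^{-\alpha}$, normalized so that its symbol is
$$
a(\xi)=(i\xi)^\alpha+\mathcal O\big((1+|\xi|)^{-3}\big).
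$$
The error term has this size because every derivative of positive order of $(1-\rho)x_+^{-\alpha}$ is integrable. The kernel of $A$ is real and supported in $[0,\frac16]$. Since $\operatorname{Re}(i\xi)^{2\alpha}=c_\alpha|\xi|^{2\alpha}$,
$$
m(\xi):=a^2+\bar a^2-2c_\alpha|a|^2=\mathcal O\big((1+|\xi|)^{-2}\big).\tag{2.4}
$$

Choose a smooth function $\vartheta$ equal to $0$ on $[0,\frac13]$ and to $\pi/2$ on $[\frac23,1]$. Let $\chi_1,\chi_2,\chi_3\in C_c^\infty(\mathbb R)$ be real and equal on $[0,1]$ to $\cos^2\vartheta$, $\sin^2\vartheta$ and $\sin\vartheta\cos\vartheta$. Put
$$
v_i=\chi_iv,\qquad f_1=Av_1,\qquad f_2=A^*v_2,\qquad g=A^2v_1+A^{*2}v_2,
$$
$$
X=\|f_1\|^2+\|f_2\|^2,\qquad Y=\operatorname{Re}\langle f_1,f_2\rangle .
$$
All these functions are supported in $[0,1]$. We have $f_i\in L^2$, $g\in L^1$ and $\|g\|_{H^{-\alpha}}\le C\|v\|_{H^\alpha}$. Since $v=v_1+v_2$, (2.4) gives
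$$
\operatorname{Re}\langle v,g\rangle=c_\alpha X+2Y+\mathcal O(\|v\|^2).\tag{2.5}
$$

Comparing Fourier transforms, all of which are integrable, gives an identity between continuous functions:
$$
v*g=\frac{1+c_\alpha}2(f_1+f_2)*(f_1+f_2)+\frac{1-c_\alpha}2(f_1-f_2)*(f_1-f_2)+\check m*v_1*v_2 .
$$
The kernel $\check m$ is bounded and supported in $[-\frac13,\frac13]$. Convolve its part on the positive axis with $v_1$, and its part on the negative axis with $v_2$. Every term is then a convolution of two $L^2$ functions supported in $[0,1]$. Therefore
$$
|\langle\mathsf Ev,g\rangle|=|B(\bar v,\bar g)|\le\tau_1(X+2c_\alpha Y)+C\|v\|^2 .\tag{2.6}
$$

Next, $|a(\xi)^2-a(\xi')^2|\le C(1+|\xi-\xi'|)$. Schur's test on the Fourier side shows that the commutators $[A^2,\chi_i]$ are bounded on $L^2$. As $\chi_1\chi_2=\chi_3^2$ on $[0,1]$,
$$
Y=\operatorname{Re}\langle A^2\chi_1v,\chi_2v\rangle=\operatorname{Re}\langle A^2v_3,v_3\rangle+\mathcal O(\|v\|^2)\ge-C\|v\|^2 .
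$$
In the difference of (2.5) and (2.6), the coefficient $2(1-c_\alpha\tau_1)$ of $Y$ is positive. Hence
$$
(c_\alpha-\tau_1)X\le\operatorname{Re}\langle v-\mathsf Ev,g\rangle+C\|v\|^2\le C\|v-\mathsf Ev\|_{H^\alpha}\|v\|_{H^\alpha}+C\|v\|^2 .
$$
Finally, $\|v\|_{H^\alpha}^2\le C(X+\|v\|^2)$ and $(1-\tau_1)\|v\|\le\|v-\mathsf Ev\|$. This proves (ii). ∎

The next lemma describes the noiseless subspace, uniformly as nodes collide.

**Lemma 2.4.** *Let $M\ge8n$, and let $\mathcal V$ be spanned by $m\le2n$ vectors $\phi_j$ with distinct unimodular nodes $z_j$. Define $\mathcal T$ on $\mathcal V$ by $\mathcal T\phi_j=z_j\phi_j$. Let $e_1,\dots,e_m$ be the Gram–Schmidt orthonormalization of the $\phi_j$. Then, with constants depending only on $n$ and $\alpha$:*

*(i) $|f_k|\le CN^{-1/2}\|f\|$ for all $f\in\mathcal V$ and $0\le k\le M$.*

*(ii) $\|\mathcal T^*\mathcal T-I\|\le C/N$ and $\|(\mathcal T-z_j)e_j\|\le C/N$.*

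*(iii) $\|e_j\|_{z_j}\le C$.*

*Proof.* Extend $f$ to $\mathbb Z$ as an exponential sum. The recurrence with characteristic polynomial $\prod_j(x-z_j^{\pm d})$ gives
$$
|f_k|\le\sum_{l=1}^m\binom ml|f_{k\pm ld}| .
$$
Take the plus sign if $k\le M/2$ and the minus sign otherwise. Squaring and averaging over $1\le d\le M/(2m)$ proves (i), and the same bound for $k=M+1$.

The identity $\|\mathcal Tf\|^2-\|f\|^2=|f_{M+1}|^2-|f_0|^2$ gives the first part of (ii). In the basis $(e_j)$, the matrix of $\mathcal T$ is upper triangular with diagonal $(z_j)$. For $i<j$,
$$
(\mathcal T^*\mathcal T)_{ij}=\bar z_i\mathcal T_{ij}+\sum_{l<i}\overline{\mathcal T_{li}}\,\mathcal T_{lj}.
$$
Induction on $i$ gives $\mathcal T_{ij}=\mathcal O(1/N)$, which is the second part.

For (iii), put $f=e_j$ and $r=(\mathcal T-z_j)f$. Then
$$
(w-z_j)\widetilde f(w)=\widetilde r(w)+wf_0-\bar w^Mf_{M+1}.
$$
So the region $|w-z_j|\ge1/N$ contributes at most
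$$
CN^2\|r\|^2+CN^{2\alpha-1}\int_{1/N}^\infty t^{2\alpha-2}\,dt\le C
$$
to $\|f\|_{z_j}^2$. The remaining region contributes at most $2$. ∎

Let $\mathcal U=\operatorname{range}\Phi$, with orthogonal projection $\Pi$. Let $q_j\in\mathcal U$ be the dual basis, so that $\langle q_j,\phi_k\rangle=\delta_{jk}$ and $\|q_j\|\le1/\sigma_\Phi$. If $\phi_j$ is listed last, the last Gram–Schmidt vector is $q_j/\|q_j\|$. Hence $\|q_j\|_{z_j}\le C/\sigma_\Phi$. We have
$$
\Pi v=\sum_j\langle v,e_j\rangle e_j,\qquad \mathsf H^\dagger v=\sum_j\overline{a_j^{-1}\langle v,q_j\rangle}\;q_j ,
$$
so (2.2) gives, for every $z$,
$$
\|\Pi v\|_z\le C\|v\|_z,\qquad\|\mathsf H^\dagger v\|_z\le\frac C{a_{\min}\sigma_\Phi^2}\|v\|_z.\tag{2.7}
$$

These properties pass to the estimated subspace $\widehat{\mathcal U}=\operatorname{range}\widehat U$. Let $P=\widehat U\widehat U^*$.

**Lemma 2.5.** *Under the hypotheses of Theorem 2.1, $\|Pv\|_z\le C\|v\|_z$ for all $z$ and $v$. The operator $\Pi P$ on $\mathcal U$ has its eigenvalues in $[1-\tau^2,1]$. There are vectors $p_j\in\widehat{\mathcal U}$ with $\langle p_j,\phi_k\rangle=\delta_{jk}$ and $\|p_j\|_{z_j}\le C/\sigma_\Phi$.*

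*Proof.* We use the following consequence of the Cayley–Hamilton theorem. Suppose that an operator on a normed space of dimension at most $2n$ has norm at most $C$, and that its eigenvalues have modulus at least $1/C$. Then the norm of its inverse is bounded in terms of $C$ and $n$.

We may assume $E\ne0$ and scale the data so that $\|E\|=\tau$. Then $\widehat{\mathcal U}$ is the spectral subspace of $\widehat{\mathsf H}$ for the eigenvalues of modulus at least $1$. The other eigenvalues lie in $[-\tau,\tau]$. Moreover, $(a_{\min}\sigma_\Phi^2)^{-1}\le\varepsilon_0/\tau$.

Regard all operators as real matrices and complexify. Fix $s_0\in(\tau/c_\alpha,1)$ and put $\mathsf R(\zeta)=(\zeta-\mathsf E)^{-1}$. By Lemma 2.3(ii) and a Neumann series, $\mathsf R(\zeta)$ is uniformly bounded for $\|\cdot\|_z$ within some distance $\delta$ of the real rays $|s|\ge s_0$. By Lemma 2.3(i), the same holds for $|\zeta|\ge\rho_0$ when $\rho_0$ is large. Let $\mathcal C$ be the boundary of
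$$
\{|\zeta|<\rho_0\}\setminus\{|\operatorname{Re}\zeta|\ge s_0,\ |\operatorname{Im}\zeta|\le\delta\}.
$$
This contour has distance at least $1/C$ from the spectrum of $\widehat{\mathsf H}$, and it encloses exactly the eigenvalues in $[-\tau,\tau]$.

For $\zeta\in\mathcal C$, let $\mathsf S$ be the restriction of $\mathsf H^\dagger-\Pi\mathsf R$ to $\mathcal U$. If $(\zeta-\widehat{\mathsf H})x=f$ and $y=\mathsf Hx$, then
$$
x=\mathsf Rf+\mathsf Ry,\qquad \mathsf Sy=\Pi\mathsf Rf.\tag{2.8}
$$
Given $g\in\mathcal U$, take $f=(\zeta-\mathsf E)g$. Then $\mathsf Sy=g$, and $y=(\zeta-\mathsf E)x-f$ satisfies $\|y\|\le C\|g\|$. So the eigenvalues of $\mathsf S$ have modulus at least $1/C$.

By (2.7), $\mathsf S$ is bounded for $\|\cdot\|_z$, and hence so is $\mathsf S^{-1}$. By (2.8), so is $(\zeta-\widehat{\mathsf H})^{-1}$. Integrating over $\mathcal C$ bounds $I-P$.

Write $\widehat U\widehat\Sigma=\widehat H\widehat W$ for the leading part of the SVD. Then $\|(I-\Pi)\widehat U\|=\|(I-\Pi)E\widehat W\widehat\Sigma^{-1}\|\le\tau$, which gives the claim about $\Pi P$. Finally, take $p_j=P(\Pi P|_{\mathcal U})^{-1}q_j$. Then $\Pi p_j=q_j$, and Cayley–Hamilton gives $\|p_j\|_{z_j}\le C\|q_j\|_{z_j}$. ∎

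*Proof of Theorem 2.1.* ESPRIT is exact when $\varepsilon=0$, so assume $\varepsilon>0$. Put $\mu=N^{-\gamma}$. As in the appendix of [1], take $R=\widehat U^*\Phi$ and $F=(P-I)\Phi$. The matrix $R$ is invertible by Lemma 2.5.

The vector $\widehat{\mathsf H}p_k=a_k\phi_k+\mathsf Ep_k$ lies in $\widehat{\mathcal U}$. So the $k$-th column of $F$ satisfies
$$
F_k=a_k^{-1}(I-P)\mathsf Ep_k,\qquad\|F_k\|_{z_k}\le C\varepsilon\sigma_\Phi.\tag{2.9}
$$

Every unit vector of $\widehat{\mathcal U}$ is a combination of the vectors $Pe_j$ with bounded coefficients. Let $\delta_M$ be the last coordinate vector. Then (2.3) gives $\|P\delta_M\|^2\le C\mu$. For large $M$ this is at most $1/2$, so $\widehat U_\uparrow$ has full column rank. Put
$$
r_j=p_j-\frac{(p_j)_M}{1-\|P\delta_M\|^2}\,(I-P)\delta_M .
$$
The last entry of $r_j$ vanishes, $(r_j)_\uparrow$ lies in $\operatorname{range}\widehat U_\uparrow$, and $\langle r_j,P\phi_k\rangle=\delta_{jk}$. Hence $(r_j)_\uparrow^*$ is the $j$-th row of $(\Phi+F)_\uparrow^\dagger$.

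By (2.3), $\|r_j-p_j\|\le C\sqrt\mu/\sigma_\Phi$. Therefore
$$
\|r_j\|\le C/\sigma_\Phi,\qquad\int|w-z_j|\,|\widetilde r_j|^2\,dw\le C\mu/\sigma_\Phi^2.\tag{2.10}
$$
The entries of the matrix $G$ in (1.1) are $G_{jk}=\int(w-z_k)\widetilde F_k\,\overline{\widetilde r_j}\,dw$. Cauchy–Schwarz, together with (2.3), (2.9) and (2.10), gives
$$
|G_{jk}|^2\le\int|w-z_k|\,|\widetilde F_k|^2\,dw\int|w-z_k|\,|\widetilde r_j|^2\,dw\le C\varepsilon^2\mu\,\big(\mu+|z_j-z_k|\big).
$$

Suppose that $\zeta\in\mathbb C$ satisfies $d_j:=|\zeta-z_j|\ge C_1\varepsilon\mu$ for all $j$. Since $|z_j-z_k|\le d_j+d_k$,
$$
\frac{|G_{jk}|^2}{d_jd_k}\le C\Big(\frac1{C_1^2}+\frac{2\varepsilon_0}{C_1}\Big)<\frac1{n^2}
$$
when $C_1$ is large. Scaling rows and columns by $d_j^{-1/2}$ shows that $\Lambda+tG-\zeta$ is invertible for $0\le t\le1$.

Thus the eigenvalues of $\Lambda+tG$ stay in the discs of radius $C_1\varepsilon\mu$ about the $z_j$. By continuity in $t$, they can be matched with the $z_j$ to within $2nC_1\varepsilon\mu$. For large $M$ this is below $1/2$, and taking arguments proves the theorem. ∎

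## 3. Sharpness of the exponent

**Theorem 3.1.** *Let $n=1$, $0<u<1/2$ and $\gamma>\gamma_\star\big(u/(1-u)\big)$. For all large $M$ there is a noise vector with $\varepsilon\le u$ for which $\operatorname{md}(\boldsymbol\omega,\widehat{\boldsymbol\omega})\ge M^{-\gamma}$. Together with Theorem 2.1, this gives*
$$
\sup_{\eta:\ \varepsilon\le u}\operatorname{md}(\boldsymbol\omega,\widehat{\boldsymbol\omega})=\Omega^{-\frac2\pi\arccos\frac u{1-u}+o(1)}.
$$

The exponent decreases from $1$ to $0$ as $u$ increases from $0$ to $1/2$, where the singular value gap can close. The next theorem, proved in Appendix A, shows that $\gamma_\star$ is also exact in the super-resolution regime.

**Theorem 3.2.** *Let $n\ge2$, $a_j=1$ and $\omega_j=(j-1)\Delta$, with $\mathrm{SRF}$ fixed and larger than a constant depending on $n$. Let $0<\tau<1$ and $\gamma>\gamma_\star(\tau)$. For all large $M$ there is a noise vector satisfying (2.1) and $\varepsilon\le2\tau$ for which $\operatorname{md}(\boldsymbol\omega,\widehat{\boldsymbol\omega})\ge M^{-\gamma}$.*

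**Remark 3.3.** The noise in both theorems contains a large transient in the first samples. The theorems make no claim about entrywise bounded or white noise.

The gain in Theorem 2.1 has no counterpart for multi-snapshot ESPRIT with unstructured noise. Suppose that the true frequency is $0$ and that every noisy snapshot equals $(1+u\,i^k)_k$. The computed root then tends to $(1+iu^2)/(1+u^2)$ as $M\to\infty$, so the error does not decay.

### 3.1 Proof of Theorem 3.1

We prescribe the singular vector and then find noise that produces it. Write $\mathbf 1$ for the all-ones vector, and let
$$
J(v)=\operatorname{Im}\sum_{k=0}^{M-1}\bar v_kv_{k+1}.
$$

**Lemma 3.4.** *Let $0<\beta<1/2$, $0<\delta<1/2$ and $1\le L\le M-2$. There are a Hankel matrix $K=\mathcal H(\eta')$ and a vector $v$, with $\eta'_k=0$ and $v_k=1$ for $k>L$, such that*
$$
\|K\|\le\sin\pi\beta+5\delta,\qquad K\bar v=v-\mathbf 1,
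$$
$$
\|v-\mathbf 1\|^2\le CL,\qquad|v_0|\le CL^\beta,\qquad J(v)\ge\delta L^{2\beta}/C .
$$
*The constant depends only on $\beta$.*

*Proof.* The partial sums $B_k$ of the Taylor coefficients of $(1-w)^\beta$ are the coefficients of $(1-w)^{\beta-1}$. They are positive and of order $(k+1)^{-\beta}$.

The Fejér mean of $(1-w)^\beta$ of degree $L$ takes the value $Z=(L+1)^{-1}\sum_{l\le L}B_l\asymp L^{-\beta}$ at $w=1$. Let $h^0$ be this mean divided by $Z$. By positivity of the Fejér kernel, $h^0$ has no zero in the closed unit disc and satisfies $|\arg h^0|\le\pi\beta/2$ there. The partial sums of its coefficients are
$$
v^0_k=\frac1{(L+1)Z}\sum_{l=0}^LB_{\min(k,l)}\le1+\frac{B_k}Z .
$$
Thus $v^0_0=1/Z$, $v^0_k=1$ for $k\ge L$, and $\sum_{k\le L}(v_k^0)^2\le CL$. Set $v^0_k=0$ for $k<0$.

Put $h(w)=h^0(w)(1+i\delta w)/(1+i\delta)$, and let $v_k$ be the partial sums of its coefficients $h_k$. Then
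$$
v_k=\frac{v_k^0+i\delta v^0_{k-1}}{1+i\delta},
$$
which gives the two size bounds. Moreover,
$$
\frac{1+\delta^2}\delta J(v)=\sum_{k=0}^{M-1}\big((v_k^0)^2-v^0_{k-1}v^0_{k+1}\big)=\frac12\sum_{k=-1}^{M-1}(v^0_{k+1}-v^0_{k-1})^2\ge\frac1{2Z^2}.
$$

Let $c_k$ be the Fourier coefficients of $h/\bar h$ on the unit circle, and put $\eta'_k=-c_{k+1}$. The function $1/\bar h$ has no positive frequencies, so $\eta'_k=0$ for $k>L$.

A Hankel matrix has norm at most the supremum of any symbol. Subtracting a constant from $h/\bar h$ does not change $\eta'$. Since $|e^{i\theta}-\cos\pi\beta|\le\sin\pi\beta$ for $|\theta|\le\pi\beta$,
$$
\|K\|\le\|h/\bar h-\cos\pi\beta\|_\infty\le\sin\pi\beta+4\arcsin\delta\le\sin\pi\beta+5\delta .
$$

Finally, let $y=K\bar v$. The identity $(h/\bar h)\bar h=h$ gives
$$
y_p-y_{p+1}=-\sum_qc_{p+1+q}\bar h_q=-h_{p+1}=v_p-v_{p+1}.
$$
Both $y$ and $v-\mathbf 1$ vanish beyond $L$, so they are equal. ∎

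*Proof of Theorem 3.1.* By modulation and scaling, take $\omega_1=0$ and $a_1=1$, so that $\varepsilon=\|E\|/N$. Choose $\beta\in(0,\frac12)$ with $2\beta>1-\gamma$ and $\sin\pi\beta<u/(1-u)$. Then choose $u'\in(0,u)$ and $\delta$ with
$$
(1-u')(\sin\pi\beta+5\delta)<u .
$$
Apply Lemma 3.4 with $L=\lfloor\lambda M\rfloor$, where $\lambda$ is a small constant. Put $s=(1-u')N$ and $a'=s/\overline{\langle v,\mathbf 1\rangle}$, so that $a'=1-u'+\mathcal O(\lambda)$. Take
$$
\widehat H=sK+a'\mathbf 1\mathbf 1^T,\qquad E=sK+(a'-1)\mathbf 1\mathbf 1^T.
$$

Replacing $\mathbf 1$ by its restriction to $k>L$ makes $E$ block diagonal and changes it by $\mathcal O(\sqrt\lambda N)$ in norm. Hence, for small $\lambda$,
$$
\|E\|\le\max\{s\|K\|,\,u'N\}+C\sqrt\lambda N\le uN .
$$

By construction $\widehat H\bar v=sv$, while $\sigma_2(\widehat H)\le s\|K\|<s$. So $v$ is a leading left singular vector, and
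$$
\operatorname{Im}\widehat z_1=\frac{J(v)}{\|v_\uparrow\|^2}\ge cM^{2\beta-1},\qquad|\widehat z_1|\le C .
$$
Since $2\beta-1>-\gamma$, the theorem follows. ∎

### 3.2 Comparison with the optimal rate

The loss is specific to ESPRIT: every exponential sum that fits the data within the noise bound achieves the rate $\varepsilon/M$. The following is the Hankel-norm analogue of the upper bounds in [6, 7].

**Proposition 3.5.** *Let $\epsilon\le u<1/2$ and $b=\epsilon\,a_{\min}\sigma_\Phi^2$, and suppose that $\|E\|\le b$. Let $H'$ be the Hankel matrix of an exponential sum with $n$ distinct frequencies $\boldsymbol\omega'$, and suppose that $\|\widehat H-H'\|\le b$. Then, for $M\ge M_0(n,u)$,*
$$
\operatorname{md}(\boldsymbol\omega,\boldsymbol\omega')\le C(n,u)\,\epsilon/M .
$$

*Proof.* Let $\Pi'$ project onto the span $\mathcal U'$ of the steering vectors of $\boldsymbol\omega'$, and put $V=\Pi'\Phi=\Phi+F$. Since
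$$
F\operatorname{diag}(a_j)\Phi^T=(\Pi'-I)(H-H'),
$$
we have $\|F\|\le2\epsilon\sigma_\Phi$ and $\sigma_n(V)\ge(1-2u)\sigma_\Phi$.

Apply Lemma 2.4 to $\mathcal U+\mathcal U'$. The operator $(\mathcal T^*)^{-1}$ preserves the orthogonal complement of $\mathcal U'$ and differs from $\mathcal T$ by $\mathcal O(1/M)$. Hence $\|\Pi'\mathcal TF\|\le C\|F\|/M$. Now $\mathcal TV=V\Lambda+\Pi'\mathcal TF$, so
$$
V^\dagger\mathcal TV=\Lambda+G,\qquad\|G\|\le C\epsilon/M .
$$
The eigenvalues of this matrix are the nodes $e^{-2\pi i\omega_j'}$. By the Bauer–Fike theorem and continuity, they can be matched with the $z_j$ to within $2n\|G\|$. ∎

For $n=1$, shifting the frequency by $\epsilon/(4\pi M)$ changes $H$ by at most $b$ in norm. So no estimator improves on the order $\epsilon/M$.

## 4. Conclusion

When only the Hankel norm of the noise is controlled, the worst-case error of single-snapshot ESPRIT decays with bandwidth exponent $\frac2\pi\arccos\tau$. This improves the bound of Huang and Liu by a factor $\Omega^{0.83}$ under their hypotheses. It also shows that ESPRIT falls short of the optimal rate by a factor $\Omega^{\frac2\pi\arcsin\tau+o(1)}$. Unlike the constants in [1], ours are not explicit in $n$. We have not decided whether Theorem 2.1 holds at the endpoint $\gamma=\gamma_\star(\tau)$.

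## Appendix A. Proof of Theorem 3.2

In this appendix, constants may depend on every parameter except $M$.

*The noiseless signal.* Let $u_n$ be a unit vector with $\mathsf Hu_n=\sigma_n(H)u_n$. We claim that, for large fixed SRF and large $M$,
$$
2\sigma_n(H)\le\sigma_{n-1}(H)\le\|H\|\le C\sigma_n(H),\qquad\sigma_n(H)\le2\sigma_\Phi^2,\qquad|(u_n)_0|\ge cN^{-1/2}.\tag{A.1}
$$
Put $t_j=M\omega_j$. As $M\to\infty$, the normalized Gram matrix of the $\phi_j$ converges to that of the functions $e^{-2\pi it_jx}$ in $L^2(0,1)$. It therefore suffices to study these functions.

As $\mathrm{SRF}\to\infty$, their divided differences in $t$ converge uniformly to nonzero multiples of $1,x,\dots,x^{n-1}$. Let $\pi_j=\prod_{k\ne j}(t_j-t_k)$. The function $\pi_jq_j$ is orthogonal to the other $n-1$ exponentials, and it has inner product one with the divided difference of order $n-1$. So it converges uniformly to a nonzero multiple $p$ of the Legendre polynomial of degree $n-1$ on $[0,1]$, with the same $p$ for every $j$.

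After division by $\sum_j\pi_j^{-2}$, the operators
$$
\mathsf H^\dagger=\sum_j\overline{\langle\cdot,q_j\rangle}\,q_j,\qquad(\Phi\Phi^*)^\dagger=\sum_j\langle\cdot,q_j\rangle q_j
$$
therefore both converge to operators with range $\mathbb Cp$ and norm $\|p\|^2$. Since $p(0)\ne0$, (A.1) follows.

Multiplying the data by a nonzero complex number does not affect ESPRIT. We may thus assume that $\sigma_n(H)=1$ and $b:=(u_n)_0>0$.

*The noise.* Choose the parameters in the following order.

1. Take $\beta\in(0,\frac12)$ and $\theta\in(0,1)$ with $\sin\pi\beta<\tau$ and $2\beta\theta>1-\gamma$. Put $L=\lfloor M^\theta\rfloor$ and $\kappa=\sqrt{L/M}$.
2. Take $\alpha<\frac12-\beta$ so close to $\frac12-\beta$ that $\kappa L^{1-2\alpha}=o(L^{2\beta})$ and $\frac12-\alpha<2\beta$.
3. Take $\delta$ with $\sin\pi\beta+5\delta<\min\{\tau,\ \cos\pi\alpha,\ \frac32\sin\pi\beta\}$.
4. Take $\alpha'\in(\frac12-\beta,\frac12)$ with $\cos\pi\alpha'>\frac34\sin\pi\beta$.

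Let $E=K$ and $v$ be given by Lemma 3.4.

The matrix $E$ is supported on the indices $0,\dots,L$, so Lemma 2.4(i) gives $\|\Pi\mathsf E\|\le C\kappa$. Thus $\widehat{\mathsf H}$ is within $C\kappa$ of the block diagonal operator $\mathsf H+(I-\Pi)\mathsf E(I-\Pi)$, for which $1$ is a simple isolated eigenvalue. We can therefore choose the columns $\widehat u_i$ of $\widehat U$ so that $\widehat{\mathsf H}\widehat u_i=s_i\widehat u_i$, with
$$
s_n=1+\mathcal O(\kappa),\qquad\|\widehat u_n-u_n\|\le C\kappa,\qquad s_i\ge2-C\kappa\quad(i<n).
$$
In particular, (2.1) and $\varepsilon\le2\tau$ hold for large $M$.

*Splitting the singular vectors.* Write $\widehat u_i=x_i+f_i$, where $x_i=\mathsf H\widehat u_i/s_i\in\mathcal U$. By Lemma 2.4, $x_i$ has entries $\mathcal O(N^{-1/2})$ and increments $\mathcal O(N^{-3/2})$. The vector $f_i$ is supported in $[0,L]$ and satisfies
$$
(s_i-\mathsf E)f_i=\mathsf Ex_i .
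$$
Summation by parts gives
$$
J(\widehat u_i)=J(f_i)+\mathcal O\big(N^{-1/2}|(f_i)_0|+N^{-1}\big).\tag{A.2}
$$

For vectors supported in $[0,L]$, let $[\,\cdot\,]_\alpha$ be the norm $\|\cdot\|_z$ with $z=1$, exponent $\alpha$, and $M$ replaced by $L$. Such a vector $f$ with entries at most $m$ and increments at most $m/L$ satisfies $|\widetilde f(w)|\le Cm\min\{L,|w-1|^{-1}\}$. Hence $[f]_\alpha\le Cm\sqrt L$.

Lemma 2.3, applied in dimension $L+1$, now gives
$$
[f_n]_\alpha\le C\kappa,\qquad[f_i]_{\alpha'}\le C\kappa\quad(i<n).
$$
We have $J(f)=\int\operatorname{Im}(w)\,|\widetilde f|^2\,dw$. By (2.3), this Hermitian form is bounded by $2L^{-2\alpha}$ with respect to $[\,\cdot\,]_\alpha$, and $|f_0|\le2L^{-\alpha}[f]_\alpha$. The same holds with $\alpha'$. So (A.2) gives
$$
J(\widehat u_i)=\mathcal O(L^{1-2\alpha'}/M)=o(L^{2\beta}/M)\qquad(i<n).
$$

*The last singular vector.* Put $e=f_n-b(v-\mathbf 1)$. Since $\mathsf Ev=v-\mathbf 1$,
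$$
(1-\mathsf E)e=(1-s_n)f_n+\mathsf E(x_n-b\mathbf 1).
$$
We have $\|x_n-u_n\|\le C\kappa$. So on $[0,L]$ the vector $x_n-b\mathbf 1$ has entries $\mathcal O(\kappa N^{-1/2})$ and increments $\mathcal O(N^{-3/2})$. Lemma 2.3 gives $[e]_\alpha\le C\kappa^2$.

Also $J(v-\mathbf 1)=J(v)+\mathcal O(L^\beta)$. With (A.2) and the choice of $\alpha$, we obtain
$$
J(\widehat u_n)=b^2J(v-\mathbf 1)+\mathcal O\big(\kappa^3L^{-2\alpha}+L^{1/2-\alpha}/M\big)\ge cL^{2\beta}/M .
$$

*Conclusion.* The last row of $\widehat U$ has norm $\mathcal O(N^{-1/2})$. Hence $\|\widehat\Psi\|\le2$ and
$$
\operatorname{Im}\operatorname{tr}\widehat\Psi=\sum_iJ(\widehat u_i)+\mathcal O(1/M)\ge cL^{2\beta}/M .
$$
The roots are nonzero by Theorem 2.1, and one of them satisfies $|\arg\widehat z_j|\ge cM^{2\beta\theta-1}$. All true frequencies are $\mathcal O(1/M)$, and $2\beta\theta-1>-\gamma$. This proves the theorem. ∎
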